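\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On the Maximal Deviation over All Projections of a Sample Covariance Matrix: Sample Complexity and Extreme Value Asymptotics under Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest relative error of a sample covariance matrix over all projections is studied for stable vector autoregressions driven by a bounded number of common shocks with finite fourth moments. We show that it is of exact order $\sqrt{D/n}$, where $D$ is an explicit function of the eigenvalues of the transition matrix, and that it tends to zero if and only if $D/n\to0$. No mixing rate, spectral gap or condition number is assumed. In dimension $d$ one always has $D\ge d\log d$. For one shock and eigenvalues bounded away from the unit circle, the error is asymptotically Gumbel as $d\to\infty$, throughout the range in which it tends to zero. If eigenvalues approach the circle at a polynomial rate, however slow, the Gumbel law can fail, and we identify the form of the laws that replace it. The results apply to portfolios and convolutional filters chosen from the data.
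\end{abstract}

\section{Introduction}

A high-dimensional time series $Y_t\in\R^d$ is often monitored through bilinear forms $v'\wh\Sigma_nw$ of its sample covariance matrix, which are compared with their in-control values $v'\Sigma w$. The weights $v,w$ are rarely fixed in advance, as two examples show.

{\em Portfolios:} A minimum-variance or tracking portfolio is computed from the same returns that are later used to assess its risk. The optimizer favours the directions in which $\wh\Sigma_n$ understates $\Sigma$.

{\em Filter banks:} The filters of a convolutional layer are trained and retrained. A control limit for their output variances should be valid for every filter that training may produce.

Steland \cite{St} studies the maximal deviation over $m$ prescribed pairs of weights. His coordinates are linear processes driven by a common innovation sequence, as in \cite{SvS}. He states a Gumbel limit for $\ell_1$-bounded weights obeying decay conditions, with $m$ below $n^{1/6}$, in analogy with the results of \cite{Ji,XW} for autocovariances. High-dimensional central limit theorems \cite{Ko,ZKW} allow $\log m$ to be a small power of $n$. Covering all directions, however, takes $\log m$ of order $d$.

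We consider all weights at once. With $\wh\Sigma_n=n^{-1}\sum_{t=1}^nY_tY_t'$, put
\begin{equation}\label{T}
T_n=\sup_{v,w\ne0}\frac{|v'(\wh\Sigma_n-\Sigma)w|}{(v'\Sigma v)^{1/2}(w'\Sigma w)^{1/2}}
=\|\Sigma^{-1/2}\wh\Sigma_n\Sigma^{-1/2}-I\|.
\end{equation}
For independent Gaussian observations and $n\ge d$, this is of order $\sqrt{d/n}$, see \cite{KL}, and the largest sample eigenvalue has Tracy--Widom fluctuations \cite{Jo}. Under common shocks both the order and the fluctuations change. We determine the order for every stable vector autoregression with a bounded number of shocks. We then obtain the fluctuations for a class of one-shock models that contains the family of AR(1) series motivating \cite{St}.

Sufficient sample sizes for vector autoregressions are known from system identification \cite{SMTJR,JP}. They involve the conditioning of $\Sigma$, which can be exponentially bad when shocks are few. Sharper results concern the delay line $Y_t=(\epsilon_t,\dots,\epsilon_{t-d+1})'$, see \cite{DMR}, and the related random Toeplitz matrices. Meckes \cite{Me} found the order $\sqrt{d\log d}$ of the norm of a symmetric random Toeplitz matrix. Sen and Vir\'ag \cite{SV} found the constant, which reappears below, and conjectured Gumbel fluctuations for its top eigenvalue. Rectangular matrices of proportional dimensions are treated in \cite{On,OK}. We are not aware of matching upper and lower bounds, or of a limit law, for general transition matrices.

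Section~\ref{Sec:Method} introduces the model and gives the order of $T_n$. Section~\ref{Sec:EVT} contains the limit laws and Section~\ref{Sec:Appl} the applications. All proofs are in Section~\ref{Sec:Proofs}.

\section{Maximal Deviations over All Projections}\label{Sec:Method}

Let $Y_t$ be the stationary solution of
\[
Y_t=AY_{t-1}+\sum_{i=1}^q\mathbf b_i\epsilon_t^{(i)},\qquad A\in\R^{d\times d},\quad \mathbf b_i\in\R^d.
\]
The following is assumed throughout.

\medskip\noindent\textbf{Assumption (M):} The eigenvalues $\rho_1,\dots,\rho_d$ of $A$, counted with multiplicity, satisfy $\rho=\max_\nu|\rho_\nu|<1$, and $\Sigma=\Var(Y_t)$ is nonsingular. The $\epsilon_t^{(i)}$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment at most $m_4$.

\medskip Everything except $q$ and $m_4$ may depend on $n$. Integrals over frequencies $\lambda\in[-\pi,\pi]$ are taken with respect to $d\lambda/2\pi$. Define the {\em group delay}
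\[
\tau(\lambda)=\sum_{\nu=1}^d\frac{1-|\rho_\nu|^2}{|e^{i\lambda}-\rho_\nu|^2},\qquad \tau_*=\max_\lambda\tau(\lambda).
\]
This even function has $\int\tau=d$. It is known to govern the pointwise variance of transfer function estimates \cite{NHG}. We define the {\em effective dimension} $D$ as the unique solution of
\begin{equation}\label{D}
\int\tau\,e^{-D/\tau}=e^{-1}.
\end{equation}
For $q=1$, the Gaussian counterpart of the estimation error is
\[
\Gamma=\sum_{j\ge1}\zeta_j\bigl(A_0^j+A_0'^{\,j}\bigr),\qquad A_0=\Sigma^{-1/2}A\Sigma^{1/2},
\]
with independent standard normal $\zeta_j$.

\begin{lemma}\label{L:D}
There are absolute constants $c,C>0$ such that
\[
\max\{d(1+\log d),\,c\tau_*\}\le D\le\tau_*(1+\log d)
\]
and, for $q=1$, $c\sqrt D-2\le E\|\Gamma\|\le C\sqrt D$.
\end{lemma}

Our first main result shows that $D$ is the sample complexity. We write $\calW$ for the Wasserstein distance of order one between the laws of two random variables.

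\begin{theorem}\label{Th:order}
There are $c,C>0$, depending only on $q$ and $m_4$, with the following properties.
\begin{itemize}
\item[(a)] If $n\ge D$, then $ET_n\le C\sqrt{D/n}$. If $D\ge C$, then for every $n$
\[
E\min\{1,T_n\}\ge c\min\{1,\sqrt{D/n}\}.
\]
\item[(b)] Along any sequence of models, $T_n\to0$ in probability as $n\to\infty$ if and only if $D/n\to0$.
\item[(c)] If $q=1$ and $n\ge D$, then
\[
\calW\bigl(\sqrt{n/D}\,T_n,\ \|\Gamma\|/\sqrt D\bigr)\le C\bigl\{(D/n)^{1/5}+D^{-1/7}\bigr\}.
\]
\end{itemize}
\end{theorem}

Thus only the eigenvalues of $A$ affect the order of $T_n$. Its eigenvectors, the loadings and the condition number of $\Sigma$ do not. By Lemma~\ref{L:D}, consistency always requires $d\log d=o(n)$. The lower bound needs some restriction such as $D\ge C$, because $T_n=0$ when $d=q=1$, $A=0$ and the shocks are random signs.

\section{Gumbel and Non-Gumbel Extreme Value Asymptotics}\label{Sec:EVT}

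The limit laws are proved under the following condition.

\medskip\noindent\textbf{Assumption (P):} $q=1$, $d\to\infty$ and $d\log d=o(n)$. For some constants $K\ge1$ and $0<\gamma<1$,
\[
d/K\le\tau\le Kd\qquad\text{and}\qquad\rho\le1-d^{-\gamma}.
\]

If $\rho\le\rho_0<1$, the displayed conditions hold for large $d$ with $K=(1+\rho_0)/(1-\rho_0)$. They imply $D\asymp d\log d$. Hence, by Theorem~\ref{Th:order}, the condition $d\log d=o(n)$ describes exactly the range in which $T_n\to0$.

Let
\[
\kappa=\sup\Bigl\{\int_\R\Bigl|\int_0^1u(t)e^{2\pi ixt}dt\Bigr|^4dx:\ \|u\|_{L^2[0,1]}=1\Bigr\}.
\]
Then $\sqrt\kappa=0.8288\ldots$ is the constant of \cite{SV}. Put $a_n=\tau_*\sqrt{\kappa/(2nD)}$, and let $b_n$ be the $e^{-1}$-quantile of $T_n$ under Gaussian shocks. Both depend only on $n$ and the eigenvalues of $A$.

\begin{theorem}\label{Th:Gumbel}
Suppose that (P) holds and $1-\rho=d^{-o(1)}$. Then
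\[
a_n\sim\sqrt{\frac{\kappa\tau_*}{2n\log d}},\qquad b_n\sim\sqrt{\frac{2\kappa\tau_*\log d}{n}},
\]
and for every $z\in\R$
\[
P\bigl(a_n^{-1}(T_n-b_n)\le z\bigr)\to\exp(-e^{-z}).
\]
\end{theorem}

The next theorem describes the limit laws without the extra condition on $\rho$. It also shows that this condition cannot be relaxed to any polynomial rate.

\begin{theorem}\label{Th:mix}
(a) Under (P), $b_n\sim\sqrt{2\kappa D/n}$, and there are probability measures $\nu_n$ on $[1,K^2]$, not depending on the law of the shocks, such that
\[
\sup_z\Bigl|P\bigl(a_n^{-1}(T_n-b_n)\le z\bigr)-\exp\Bigl(-\int e^{-\theta z}\nu_n(d\theta)\Bigr)\Bigr|\to0.
\]
(b) For every $\gamma_0\in(0,1)$ there are models satisfying (P), with $1-\rho\asymp d^{-\gamma_0}$, and a subsequence along which the limiting distribution function is
\[
\exp\bigl(-pe^{-z}-(1-p)e^{-z/(1-\gamma_0)}\bigr)\quad\text{for some }0<p<1.
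\]
This law belongs to none of the three extreme value types.
\end{theorem}

In the setting of Theorem~\ref{Th:Gumbel}, rejecting an in-control model when
\[
T_n>b_n-a_n\log(-\log(1-\alpha))
\]
gives a test of asymptotic level $\alpha$ that covers all projections simultaneously. Only the leading term of $b_n$ is obtained in closed form. For the test, $b_n$ is to be simulated from the Gaussian model.

\begin{remark}\rm
We do not use the limit theorem of \cite{St}. Its decay conditions control the covariances of the projected statistics, whereas Berman's condition concerns their correlations. In its sensor example the coordinates are proportional, so all standardized sample variances coincide and their maximum has no Gumbel limit. In our setting the required independence comes from disjoint frequency bands.
\end{remark}

\section{Applications}\label{Sec:Appl}

\subsection{Estimated Minimum-Variance Portfolios}

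Let $\wh w$ minimize $w'\wh\Sigma_nw$ over any set $\mathcal C$, such as the long-only or the sparse portfolios. If $T_n<1$, then
\[
\wh w'\Sigma\wh w\le\frac{1+T_n}{1-T_n}\inf_{w\in\mathcal C}w'\Sigma w.
\]
When $D/n\to0$, the relative excess risk is therefore $O_P(\sqrt{D/n})$, uniformly in $\mathcal C$.

\subsection{Convolutional Filters}

Let $Y_t$ consist of $d$ consecutive values of a fixed stable autoregression. Then $T_n$ is the largest relative error in output variance over all filters of length $d$. All but finitely many $\rho_\nu$ vanish, so $\tau=d+O(1)$. Hence $T_n\to0$ exactly when $d\log d=o(n)$. In that case Theorem~\ref{Th:Gumbel} applies as $d\to\infty$, with $\tau_*\sim d$. For white noise input $D=d(1+\log d)$, the smallest possible value.

\subsection{Arrays of Sensors}

Let sensor $\nu$ record $Y_t^{(\nu)}=\rho_\nu Y_{t-1}^{(\nu)}+\epsilon_t$, with distinct $\rho_\nu\in[0,1)$. Then $\tau(\lambda)\asymp\sum_\nu(1-\rho_\nu)/\{(1-\rho_\nu)^2+\lambda^2\}$. Formula \eqref{D} and Lemma~\ref{L:D} give the following orders.
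\begin{itemize}
\item If $\rho_\nu=\rho^\nu$ with $\rho$ fixed, the example behind Assumption (W1) of \cite{St}, then $\tau=d+O(1)$ and $D\sim d\log d$. Theorem~\ref{Th:Gumbel} applies.
\item If $\rho_\nu=1-\nu/d$, then $\tau\asymp\tau_*\asymp d\log d$ on $|\lambda|\le d^{-1/2}$, so $D\asymp d\log^2d$.
\item If $\rho_\nu=1-2^{-\nu}$, then $\tau\le C\min(2^d,1/|\lambda|)$, so $D\asymp\tau_*\asymp2^d$. No logarithmic factor appears.
\end{itemize}

\section{Proofs}\label{Sec:Proofs}

We take $q=1$, except in the last part of the proof of Theorem~\ref{Th:order}. Gaussian concentration, Anderson's inequality and Sudakov's minoration are used in their standard forms, see \cite{LT}.

\subsection{A sampling formula}

Pass to $X_t=\Sigma^{-1/2}Y_t$ and keep the letters $A,\mathbf b$, so that $AA'+\mathbf{bb}'=I$. Put $S=n^{-1}\sum_{t=1}^nX_tX_t'$ and $h(\lambda)=(I-e^{i\lambda}A)^{-1}\mathbf b$. For $f\in L^2$ write
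\[
\wh f(j)=\int fe^{-ij\lambda},\qquad X_t(f)=\sum_j\wh f(j)\epsilon_{t-j}.
\]
If $f=v'h$ and $g=w'h$ with $v,w\in\mathbb C^d$, then $X_t(f)=v'X_t$. Since $\sum_{k\ge0}A^k\mathbf{bb}'A'^k=I$,
\begin{equation}\label{four}
\wh{f\bar g}(j)=v'A^j\bar w,\qquad\wh{f\bar g}(-j)=v'A'^j\bar w,\qquad j\ge0.
\end{equation}
In particular, the coordinates of $h$ are an orthonormal basis of
\[
\calK=\Bigl\{r(z)\Big/\prod_\nu(1-\bar\rho_\nu z):\ r\text{ a polynomial of degree}<d\Bigr\},\qquad z=e^{i\lambda}.
\]
So $T_n$ depends on $(A,\mathbf b)$ only through the eigenvalues.

The space $\calK$ is the model space of the Blaschke product $B(z)=\prod_\nu(z-\rho_\nu)/(1-\bar\rho_\nu z)$, see \cite{GMR}. Write $B(e^{i\lambda})=e^{i\phi(\lambda)}$ with $\phi(0)=0$. Then $\phi'=\tau$, and the reproducing kernel of $\calK$ is
\begin{equation}\label{ker}
k_\mu(\lambda)=\frac{1-e^{i(\phi(\lambda)-\phi(\mu))}}{1-e^{i(\lambda-\mu)}},\qquad k_\lambda(\lambda)=|h(\lambda)|^2=\tau(\lambda).
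\end{equation}
Thus $|f|^2\le\tau\|f\|_2^2$ on $\calK$. Given $\alpha$, let $\lambda_1,\dots,\lambda_d$ be the solutions of $\phi\equiv\alpha$ modulo $2\pi$, and put $\tau_k=\tau(\lambda_k)$. By \eqref{ker}, the functions $e_k=\tau_k^{-1/2}k_{\lambda_k}$ form an orthonormal basis, the Clark basis \cite{Cl}. A change of variables gives
\begin{equation}\label{avg}
\frac1{2\pi}\int_0^{2\pi}\sum_ke^{-s/\tau_k}\,d\alpha=\int\tau e^{-s/\tau}.
\end{equation}

For $f,g\in\calK$, the function $Bf\bar g$ has denominator $\prod_\nu(1-\bar\rho_\nu z)^2$ and a numerator of degree below $2d$. It therefore lies in the model space of $B^2$, whose group delay is $2\tau$. Hence every $p$ in the span of the products $f\bar g$ satisfies
\begin{equation}\label{point}
|p(\lambda)|^2\le2\tau(\lambda)\|p\|_2^2.
\end{equation}
Let $\mu_1,\dots,\mu_{2d}$ solve $\phi\equiv\alpha$ modulo $\pi$. The Clark basis for $B^2$ yields orthonormal functions $\wt e_m$ such that $p=\sum_mp(\mu_m)(2\tau(\mu_m))^{-1/2}\wt e_m$. For a linear functional $\xi$ put $\xi_m=(2\tau(\mu_m))^{1/2}\xi(\wt e_m)$. Then
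\begin{equation}\label{samp}
\xi(f\bar g)=\sum_m\xi_m\frac{f(\mu_m)\overline{g(\mu_m)}}{2\tau(\mu_m)},\qquad
\sum_m\frac{|f(\mu_m)|^2}{2\tau(\mu_m)}=\|f\|_2^2.
\end{equation}
The second identity is Parseval's identity for $\alpha$ and $\alpha+\pi$. For the delay line, \eqref{samp} is the circulant embedding used in \cite{SV}.

Finally, \eqref{four} gives, for unit $w$ and $g=w'h$,
\begin{equation}\label{weak}
\sum_{j\ge0}|A^j\bar w|^2\le\int|h|^2|g|^2\le\tau_*.
\end{equation}
The terms decrease because $\|A\|\le1$. So $\|A^j\|^2\le\tau_*/(j+1)$, and by submultiplicativity
\begin{equation}\label{decay}
\|A^j\|\le Ce^{-cj/\tau_*}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:D}]
Jensen's inequality for the density $\tau/d$ gives $de^{-D/d}\le\int\tau e^{-D/\tau}$, and the integral is at most $de^{-D/\tau_*}$. This proves the two bounds that contain $\log d$.

Let $\Psi=\sum_{j\ge1}\zeta_jA^j$. By \eqref{four}, $v'\Psi\bar w=\xi(f\bar g)$ for a Gaussian linear functional with $E|\xi(p)|^2\le\|p\|_2^2$. By \eqref{samp} and Cauchy--Schwarz, $\|\Psi\|\le\max_m|\xi_m|$. By \eqref{avg} we can choose $\alpha$ with $\sum_me^{-D/\tau(\mu_m)}\le2/e$. For $s\ge1$ this gives
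\[
P(\|\Psi\|^2>8sD)\le4\sum_me^{-sD/\tau(\mu_m)}\le4(2/e)^s.
\]
Hence
\begin{equation}\label{Psi}
E\|\Psi\|^2\le CD,\qquad E\|\Gamma\|^2\le CD.
\end{equation}

For the lower bound put $\Gamma^+=\Gamma+\sqrt2\zeta_0I$. Then $v'\Gamma^+\bar v=\xi^+(|f|^2)$ for a Gaussian linear functional $\xi^+$. For real $p$, the variance of $\xi^+(p)$ is twice the squared norm of the even part of $p$.

Fix any $\alpha$ and let $u_k$ be the even part of $|e_k|^2$. The function $\overline{e_k(-\lambda)}$ also belongs to $\calK$, so
\begin{equation}\label{pack}
u_k(\lambda_k)\ge\tau_k/2,\qquad\sum_lu_k(\lambda_l)/\tau_l=1.
\end{equation}
By \eqref{point}, $\|u_k\|_2^2\ge\tau_k/8$. For each $k$, at most four indices $l$ have $u_k(\lambda_l)>\tau_l/4$. For every other $l$, \eqref{point} at $\lambda_l$ gives $\|u_k-u_l\|_2^2\ge\tau_l/32$.

Let $\tau_{(j)}$ be the $j$th largest $\tau_k$. Among the $j$ leading indices, a greedy choice finds at least $j/4$ functions $u_k$ at mutual squared distances at least $\tau_{(j)}/32$. Sudakov's minoration, or a single variable when $j\le4$, yields
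\[
\tau_{(j)}\log(j+1)\le C(E\|\Gamma^+\|)^2=:s/3.
\]
Therefore $\sum_ke^{-s/\tau_k}\le\sum_{j\ge1}(j+1)^{-3}<e^{-1}$ for every $\alpha$, and \eqref{avg} gives $D\le s$. Choosing $\alpha$ with $\tau_{(1)}=\tau_*$ and using \eqref{Psi} gives $\tau_*\le CD$.
\end{proof}

\subsection{The order of the maximal deviation}

\begin{lemma}\label{L:couple}
Let the shocks be Gaussian and $n\ge D$. Then $ET_n^2\le CD/n$. If $x\ge0$ and $\eta=\{(D+\tau_*x)/n\}^{1/2}\le1$, there is a coupling such that, with probability at least $1-Ce^{-x}$,
\[
\|\sqrt n(S-\wh\sigma^2I)-\Gamma\|\le C\sqrt n\,\eta^{3/2},\qquad\wh\sigma^2=n^{-1}\sum_{t=1}^n\epsilon_t^2.
\]
\end{lemma}

\begin{proof}
Put $\Psi_t=\sum_{j\ge1}A^j\epsilon_{t-j}$ and $\Phi_t=\epsilon_tI+\Psi_t$. Then $X_t=\Phi_t\mathbf b$ and $\Psi_{t+1}=\Phi_tA$. Since $\Sigma$ is nonsingular, $\mathbf b$ is cyclic for $A$, so a polynomial in $A$ is determined by its value at $\mathbf b$. Hence $\Psi_t=\Psi(X_{t-1})$ for a linear map $\Psi(\cdot)$.

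Let $G\sim N(0,I_d)$. By \eqref{Psi}, \eqref{weak}, Gaussian concentration and Anderson's inequality, every fixed matrix $R$ satisfies
\begin{equation}\label{conc}
P\bigl(\|\Psi(RG)\|>C\|R\|\sqrt{D+\tau_*x}\bigr)\le e^{-x}.
\end{equation}
From $AA'+\mathbf{bb}'=I$ we get $\Phi_t\Phi_t'=\Psi_{t+1}\Psi_{t+1}'+X_tX_t'$. Expanding the left side and summing over $t$ gives
\begin{equation}\label{id}
n(S-\wh\sigma^2I)=\Psi(\mathbf m_n)+\Psi(\mathbf m_n)'+\Psi_1\Psi_1'-\Psi_{n+1}\Psi_{n+1}',
\end{equation}
where $\mathbf m_t=\sum_{s=1}^t\epsilon_sX_{s-1}$. This martingale has predictable variation $V_t=\sum_{s=1}^tX_{s-1}X_{s-1}'$, and $V_n/n$ has the law of $S$.

The matrix $\Psi(\mathbf m_n)=\sum_t\epsilon_t\Psi_t$ is a quadratic form in the shocks without diagonal terms. By decoupling \cite[Theorem 3.1.1]{dPG}, its expected norm is at most $CE\|\sum_t\wt\epsilon_t\Psi_t\|$, where $\wt\epsilon$ is an independent copy of $\epsilon$. Given $\epsilon$, the vector $\sum_t\wt\epsilon_tX_{t-1}$ is $N(0,V_n)$. So \eqref{conc} and \eqref{id} give a self-bounding inequality as in \cite{Ru},
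\[
ET_n\le C\sqrt{(D/n)(1+ET_n)}+CD/n+\sqrt{2/n}.
\]
Thus $ET_n\le C\sqrt{D/n}$. Since $\|f\|_\infty^2\le\tau_*\|f\|_2^2$ on $\calK$, the square roots of the extreme eigenvalues of $S$ are $\sqrt{\tau_*/n}$-Lipschitz in $\epsilon$. It follows that $P(T_n>C(\eta+\eta^2))\le4e^{-x}$ for all $x\ge0$. This proves the moment bound.

For the coupling we complete the martingale to a Gaussian vector, a device going back to Maurey, see \cite{EL}. Put $\theta=1+2C\eta$ and $\sigma=\max\{t\le n:V_t\preceq\theta nI\}$. The event $\{t\le\sigma\}$ is known at time $t-1$. With an independent $\wt G\sim N(0,I_d)$ define
\[
G=(\theta n)^{-1/2}\bigl\{\mathbf m_\sigma+(\theta nI-V_\sigma)^{1/2}\wt G\bigr\}.
\]
For each $y$, $\exp(iy'\mathbf m_{t\wedge\sigma}+y'V_{t\wedge\sigma}y/2)$ is a bounded martingale. Hence $G\sim N(0,I_d)$, and we may take $\Gamma=\Psi(G)+\Psi(G)'$.

With probability at least $1-4e^{-x}$ we have $\sigma=n$ and $\mathbf m_n/\sqrt n=\sqrt\theta G-R\wt G$, where $R$ is a function of $\epsilon$ with $\|R\|^2\le4C\eta$. Insert this in \eqref{id} and apply \eqref{conc} to $G$, $R\wt G$, $X_0$ and $X_n$.
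\end{proof}

For a symmetric matrix $W$, let $\mathcal N(W)$ denote either $\|W\|$ or $\max\{0,-\lambda_{\min}(W)\}$.

\begin{lemma}\label{L:univ}
Let $n\ge D$ and $W=\sqrt{n/D}(S-I)$, and let $W^G$ be the same matrix for Gaussian shocks. Then $\calW(\mathcal N(W),\mathcal N(W^G))\le CD^{-1/7}$.
\end{lemma}

\begin{proof}
We use Lindeberg's method, as in \cite{Ch}. Put $\ell=\log(2d)$, $\delta=D^{-1/6}$ and $\beta=\ell/\delta$. Replace $\mathcal N(W)$ by
\[
\beta^{-1}\log\tr(e^{\beta W}+e^{-\beta W})\qquad\text{or}\qquad\beta^{-1}\log(1+\tr e^{-\beta W}),
\]
respectively, and mollify a $1$-Lipschitz test function at scale $\delta$. These changes cost $C\delta$. Call the composition $F$. By Duhamel's formula and H\"older's inequality, the $k$th derivative of $\tr e^{\beta W}$ in directions of operator norm one is at most $\beta^k\tr e^{\beta W}$. So the $k$th derivative of $F$ is bounded by $C\beta^{k-1}$ for $k\le3$.

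Put $c_j=A^j\mathbf b$ for $j\ge0$, $c_j=0$ for $j<0$, and $H_{sr}=\sum_{t=1}^nc_{t-s}c_{t-r}'$. Then $nS=\sum_{s,r\le n}\epsilon_s\epsilon_rH_{sr}$. For $r\le s$ we have $H_{sr}=H_{ss}A'^{s-r}$ and $\|H_{ss}\|\le\|A^{(1-s)_+}\|^2$. By \eqref{decay}, for all $s,r\le n$,
\[
\|H_{sr}\|\le Cw_se^{-c|s-r|/\tau_*},\qquad w_s=e^{-c(1-s)_+/\tau_*}.
\]
Here $\sum_{s\le n}w_s\le Cn$, because $\tau_*\le CD\le Cn$.

Exchange the shocks for Gaussian ones in the order $s=n,n-1,\dots$; the effect of the remote past tends to zero in $L^1$. At step $s$ write $W=W_s+\epsilon_sU_s+\epsilon_s^2R_s$, with coefficients independent of $\epsilon_s$. Then $\|R_s\|\le Cw_s(nD)^{-1/2}$.

For symmetric matrices $H_r$ and random signs, the matrix Khintchine inequality \cite{Tr} bounds the $L^3$ norm of $\|\sum_r\pm H_r\|$ by $C(\ell\sum_r\|H_r\|^2)^{1/2}$. After symmetrization it gives $E\|U_s\|^3\le Cw_s^3(\ell/n)^{3/2}$.

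By Taylor's formula, $F(W)$ is a quadratic polynomial in $\epsilon_s$, with coefficients independent of $\epsilon_s$, up to a remainder bounded by
\[
C\bigl(\beta\epsilon_s^4\|R_s\|^2+\beta|\epsilon_s|^3\|U_s\|\|R_s\|+\beta^2|\epsilon_s|^3\|U_s\|^3\bigr).
\]
The exchange does not alter the expectation of the polynomial. The total error is therefore at most $C(\delta+\beta^2\ell^{3/2}D^{-1/2})\le C\ell^{7/2}D^{-1/6}$. Since $d\le D$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:order}]
{\em One shock.} For Gaussian shocks and large $n/D$, use Lemma~\ref{L:couple} with $x=\log(n/D)$, and Cauchy--Schwarz on the exceptional event. This gives
\[
E\|\sqrt n(S-I)-\Gamma\|\le C\sqrt D(D/n)^{1/5}+\sqrt2.
\]
For bounded $n/D\ge1$ the same estimate follows from the moment bounds. Together with Lemma~\ref{L:univ}, this proves (c) for both choices of $\mathcal N$. The upper bound in (a) follows from Lemma~\ref{L:D}.

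Put $T_n^-=\max\{0,1-\lambda_{\min}(S)\}\le\min\{1,T_n\}$. Since $\Gamma$ and $-\Gamma$ have the same law, $E\max\{0,-\lambda_{\min}(\Gamma)\}\ge E\|\Gamma\|/2$. Hence there is $C_0$ such that $ET_n^-\ge c\sqrt{D/n}$ whenever $D\ge C_0$ and $n\ge C_0D$. If $n<C_0D$, choose $k$ with $C_0D\le kn\le2C_0D$. Convexity and stationarity give $ET_n^-\ge ET_{kn}^-\ge c$. This completes (a), and (b) follows from (a).

{\em Several shocks.} Let $(A_1,\mathbf b)$ be a normalized one-shock system with the eigenvalues of $A$; a companion matrix provides one. Let $X_t^{(i)}$ be its state when driven by $\epsilon^{(i)}$, and stack these states into $\wt X_t\in\R^{qd}$, with sample covariance matrix $\wt S$. The $d\times q$ transfer matrix $H$ of $\Sigma^{-1/2}Y_t$ has its entries in $\calK$. Hence $\Sigma^{-1/2}Y_t=\Pi\wt X_t$ with $\Pi\Pi'=I$, and $S-I=\Pi(\wt S-I)\Pi'$.

The computation of \eqref{id}, applied to $\Phi_t^{(i)}\Phi_t^{(l)\prime}$, shows that block $(i,l)$ of $n\wt S$ equals
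\[
\sum_t\epsilon_t^{(i)}\epsilon_t^{(l)}I+\Psi(\mathbf m^{li})+\Psi(\mathbf m^{il})'+\Psi_1^{(i)}\Psi_1^{(l)\prime}-\Psi_{n+1}^{(i)}\Psi_{n+1}^{(l)\prime},
\]
where $\mathbf m^{li}=\sum_t\epsilon_t^{(l)}X_{t-1}^{(i)}$. These vectors form one martingale with predictable variation $I_q\otimes\sum_t\wt X_{t-1}\wt X_{t-1}'$. Bound the norm of a block matrix by the sum of the norms of its blocks, and exchange one scalar shock at a time. The proofs of Lemmas~\ref{L:couple} and~\ref{L:univ} then apply with constants depending on $q$, and with $\Gamma$ replaced by
\[
\Gamma_q=\Pi\sum_{j\ge1}\bigl(\zeta_j\otimes A_1^j+\zeta_j'\otimes A_1'^{\,j}\bigr)\Pi',
\]
where the $\zeta_j$ are now $q\times q$ standard Gaussian matrices.

By \eqref{Psi}, $E\|\Gamma_q\|^2\le CD$. It remains to show $E\|\Gamma_q\|\ge c\sqrt D-2$. Conditioning on the traces of the $\zeta_j$ gives $E\|\Gamma_q\|\ge q^{-1/2}E\|\Pi(I_q\otimes\Gamma)\Pi'\|$, with $\Gamma$ built from $A_1$. Moreover $v'\Pi(I_q\otimes\Gamma^+)\Pi'\bar v=\xi^+(|v'H|^2)$. The matrix
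\[
HH^*=(I-zA_0)^{-1}+(I-\bar zA_0')^{-1}-I
\]
has trace $\tau$ and rank at most $q$. So there are unit vectors $v_k$ with $|v_k'H(\lambda_k)|^2\ge\tau_k/q$. The even parts $u_k$ of $|v_k'H|^2$ satisfy \eqref{pack} with $\tau_k/(2q)$ in place of $\tau_k/2$. The packing argument after \eqref{pack} now has at most $4q$ exceptional indices and squared distances at least $\tau_l/(32q^2)$. It gives the required bound, and (a) and (b) follow as for one shock.
\end{proof}

\subsection{Reduction to independent frequency bands}

From now on (P) holds, $L=\log d$, and constants may depend on $K$ and $\gamma$. Since $a_n\asymp\sqrt{D/n}/L$, Lemma~\ref{L:univ} allows us to assume Gaussian shocks. An event is called {\em overwhelming} if its probability is $1-O(d^{-10})$.

For bounded $f,g$ define
\[
Z(f,g)=(nd)^{-1/2}\sum_{t=1}^n\Bigl\{X_t(f)\overline{X_t(g)}-\int f\bar g\Bigr\}.
\]
This is a centred quadratic form in $\epsilon$ with kernel $Q=(nd)^{-1/2}C_g^*C_f$, where $C_f\epsilon=(X_t(f))_{t=1}^n$. With the Fej\'er kernel $F_n$,
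\begin{equation}\label{norms}
\|Q\|\le\frac{\|f\|_\infty\|g\|_\infty}{\sqrt{nd}},\qquad\|Q\|_{HS}^2=\frac1d\int(F_n*|f|^2)|g|^2.
\end{equation}
We use the standard fact that a centred Gaussian quadratic form exceeds $C(\sqrt x\|Q\|_{HS}+x\|Q\|)$ in modulus with probability at most $4e^{-x}$.

Take the Clark basis with $\phi(\lambda_k)=2\pi k$. Indices are read modulo $d$ and distances are circular. By (P) and \eqref{ker},
\begin{equation}\label{ek}
d|\lambda_k-\lambda_l|\asymp|k-l|,\qquad|e_k(\lambda)|^2\le\frac{Cd}{(1+d|\lambda-\lambda_k|)^2}.
\end{equation}
Put $W_{kl}=Z(e_l,e_k)$, so that $\|W\|=\sqrt{n/d}\,T_n$. For an index set $I$, let $W_I$ be $W$ with all entries outside $I\times I$ set to zero. The next lemma adapts the sparsification idea of \cite{SV}.

\begin{lemma}\label{L:sparse}
There is $c_0>0$ with $P(\|W\|\ge c_0\sqrt L)\to1$. For each $\delta\in(0,1)$ there are $r\in\mathbb N$, $\omega>0$ and a random index set $\calP$ with $\max_kP(k\in\calP)=O(d^{-\omega})$, such that the following event is overwhelming:
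\begin{itemize}
\item[(i)] $\|W\|\le C\sqrt L$ and $|W_{kl}|\le CL/(1+|k-l|)$ for all $k,l$, with $C$ independent of $\delta$;
\item[(ii)] $\|W-W_\calP\|\le\delta\sqrt L$;
\item[(iii)] any $d^\omega$ consecutive indices contain at most $r$ points of $\calP$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound in \eqref{ek} is comparable to the Poisson kernel of radius $1-1/d$. Also $F_n$ is bounded by a multiple of the Poisson kernel of radius $1-1/n$. Radii multiply under convolution, so the kernel of $W_{kl}$ has $\|Q\|\le\|Q\|_{HS}\le C/(1+|k-l|)$. This gives the entrywise bound in (i).

Apply Lemma~\ref{L:couple} with $x=10L$, and then \eqref{samp} to $\Gamma/\sqrt d$. On an overwhelming event, $W$ is within $o(\sqrt L)$ in norm of
\[
\sum_m\xi_my_my_m^*,\qquad\text{where}\quad\sum_my_my_m^*=I,\quad|y_m(k)|\le\frac C{1+d|\mu_m-\lambda_k|}.
\]
The real and imaginary parts of the $\xi_m$ are jointly Gaussian with covariance at most $4KI$. Hence $\max_m|\xi_m|\le C\sqrt L$ overwhelmingly, which completes (i). The lower bound on $\|W\|$ follows from Lemma~\ref{L:D} and concentration of $\|\Gamma\|$, using \eqref{weak}.

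Call $m$ {\em high} if $|\xi_m|>\delta\sqrt L/4$. Any $j$ given nodes are all high with probability at most $(2d^{-2\omega})^j$, where $\omega=\delta^2/(512K)$. By a union bound, overwhelmingly no $Cd^\omega$ consecutive nodes contain $r_0=\lceil12/\omega\rceil$ high ones. Let $\calP$ consist of all $k$ with $d|\lambda_k-\mu_m|\le R$ for some high $m$, where the constant $R$ is chosen below. This gives (iii) and the bound on $P(k\in\calP)$.

The nodes that are not high contribute at most $\delta\sqrt L/2$ to $\|W-W_\calP\|$. The high nodes contribute at most $C\sqrt L\|U\|$, where $U$ has the columns $1_{\calP^c}y_m$ for high $m$. The entries of $U^*U$ are bounded by $C\min\{1/R,L/(1+|m-m'|)\}$. Its row sums are therefore at most $Cr_0(1/R+L^2d^{-\omega})$. A large $R$ gives (ii).
\end{proof}

Put $N=L^{4/5}$, so that $e^N=d^{o(1)}$. A {\em band} is an arc $J\subset[0,\pi]$ of length $e^{9N}/d$. An interval $I$ of at most $e^{3N}$ indices is {\em inside} $J$ if all $\lambda_k$, $k\in I$, lie in $J$ at distance at least $e^{8N}/d$ from its ends. Define
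\[
W_I^J=\bigl(Z(e_l1_J,e_k1_J)\bigr)_{k,l\in I},\qquad M_J=\max_{I\text{ inside }J}\|W_I^J\|.
\]
The variable $M_J$ depends only on the Gaussian noise at frequencies in $J\cup-J$. Disjoint bands therefore give independent variables.

For $I$ inside $J$ and $k\in I$, \eqref{ek} gives $\|e_k1_{J^c}\|_2^2\le Ce^{-8N}$. By \eqref{norms}, overwhelmingly all entries of $W_I^J-W_I$ are at most $CLe^{-4N}$. Thus, for all bands in a given disjoint family and all $I$ inside them,
\begin{equation}\label{trunc}
\|W_I^J-W_I\|\le CLe^{-N}.
\end{equation}

\begin{lemma}\label{L:loc}
There is a deterministic family of adjacent bands, covering $[0,\pi]$ except for less than one band length at each end, such that
\[
\|W\|=\max_JM_J+o_P(L^{-1/2}).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{L:sparse} with $\delta=c_0/2$ and $\|W\|\ge c_0\sqrt L$. Let $Wv=wv$ with $|v|=1$ and $|w|=\|W\|$. Since $w1_{\calP^c}v=1_{\calP^c}(W-W_\calP)v$, we have $|1_{\calP^c}v|\le1/2$.

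The entries of $W$ decay slowly, so we use a logarithmic cutoff. Put
\[
s_k=1+\operatorname{dist}(k,\calP),\qquad\chi_k=(1-N^{-1}\log s_k)_+.
\]
Then $|\chi v|^2\ge3/4$. The support $\calS$ of $\chi$ has at most $Ce^N$ points among any $d^\omega$ consecutive indices. The localization identity familiar from Schr\"odinger operators \cite{CFKS} reads
\begin{equation}\label{IMS}
(\chi v)^*W(\chi v)=w|\chi v|^2-\tfrac12\sum_{k,l}(\chi_k-\chi_l)^2\bar v_kW_{kl}v_l.
\end{equation}

We claim that the matrix $E_{kl}=(\chi_k-\chi_l)^2/(1+|k-l|)$ has norm $O(N^{-2})$. Consider first its entries with $|k-l|\le d^\omega/4$. For fixed $k$, each value of $s_l$ occurs at most $2r+2$ times in this range, by (iii). Also $|k-l|\ge|s_k-s_l|$. Therefore
\[
\sum_lE_{kl}\Bigl(\frac{s_k}{s_l}\Bigr)^{1/2}\le\frac C{N^2}\sum_{j\ge1}\frac{\log^2(s_k/j)}{1+|s_k-j|}\Bigl(\frac{s_k}j\Bigr)^{1/2}\le\frac C{N^2},
\]
as one sees by splitting the sum at $s_k/2$ and $2s_k$. Schur's test bounds this part of $E$.

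The remaining entries are at most $(1_\calS(k)+1_\calS(l))/|k-l|$. The first of these two terms has row sums $O(L)$ and column sums $O(Le^Nd^{-\omega})$, and the second is its transpose. Their norms are $O(d^{-\omega/3})$, which proves the claim.

By (i) and \eqref{IMS}, $\|W_\calS\|\ge\|W\|-CL/N^2$, and $L/N^2=L^{-3/5}$. Split $\calS$ into clusters at the gaps longer than $e^{2N}$. By (iii), each cluster has diameter $O(e^{2N})$. The entries of $W_\calS$ that join different clusters have row sums at most $C(Le^{-N}+L^2e^Nd^{-\omega})$. Hence some interval $I$ of at most $e^{3N}$ indices meets $\calP$ and satisfies
\[
\|W_I\|\ge\|W\|-CL^{-3/5}.
\]

With probability tending to one, $\calP$ has no point within $e^{10N}$ of the indices $0$ and $d/2$. Since $X_t(e_{-k})=\overline{X_t(e_k)}$, we may reflect $I$ so that its frequencies lie in $(0,\pi)$. For a grid of bands with an independent uniform offset, $I$ then fails to be inside a band with probability $O(e^{-N})$. So some deterministic offset has failure probability $o(1)$. Now use \eqref{trunc} and $\|W_I\|\le\|W\|$.
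\end{proof}

\subsection{The tail of one band}

Let $\calQ_J$ be the set of forms $\pm Z(f1_J,f1_J)$, where $f=\sum_{k\in I}v_ke_k$, $|v|=1$, and $I$ is inside $J$. Then $M_J=\max_{Z\in\calQ_J}Z$. Put $\sigma_J^2=\max_{Z\in\calQ_J}\Var Z$, and let $\tau_J$ be the value of $\tau$ at the midpoint of $J$. Differentiating the definition of $\tau$ gives
\begin{equation}\label{slow}
|\tau'|\le2\tau/(1-\rho).
\end{equation}
Hence $\tau=\tau_J(1+O(d^{-c}))$ on $J$ and on the adjacent arcs of the same length.

\begin{lemma}\label{L:kappa}
Uniformly in $J$, $\sigma_J^2=\kappa\tau_J/d+o(1)$.
\end{lemma}

\begin{proof}
Since $J\cap-J$ is a null set, $EX_t(f1_J)X_s(f1_J)=0$. So the variance of $Z(f1_J,f1_J)$ is the quantity $\|Q\|_{HS}^2$ in \eqref{norms}. By Parseval's identity, \eqref{four} and \eqref{decay}, it differs from $d^{-1}\int_J|f|^4$ by at most
\[
\frac2d\sum_j\frac{|j|}n\|A^{|j|}\|^2+\frac2d\int_{J^c}|f|^4=O(d/n+e^{-5N}).
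\]
In the variable $x=\phi(\lambda)/2\pi$, formula \eqref{ker} gives on $J$
\[
e_k(\lambda)=(1+O(d^{-c}))\sqrt{\tau_J}\int_0^1e^{2\pi i(x-k)t}dt.
\]
Both $|I|$ and the length of $\phi(J)$ are $d^{o(1)}$, so these errors are negligible when summed and integrated. The last integral is $O(1/|x-k|)$, so the range of $x$ may be extended to $\R$. We obtain
\[
\int_J|f|^4=\tau_J\int_\R\Bigl|\int_0^1\sum_{k\in I}v_ke^{-2\pi ikt}\,e^{2\pi ixt}dt\Bigr|^4dx+o(d).
\]
The integral on the right is invariant under shifts of $I$ and continuous in $v\in\ell_2$. Trigonometric polynomials are dense in $L^2[0,1]$, so its supremum tends to $\kappa$.
\end{proof}

The next lemma finds the logarithmic slope of the tail of $M_J$. It needs neither the precise size of that tail nor uniqueness of the maximizer in the definition of $\kappa$. This is what allows us to cover the whole range $d\log d=o(n)$.

\begin{lemma}\label{L:tail}
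Let $u\asymp\sqrt L$. Uniformly in $J$ and in bounded $z$,
\begin{gather}
e^{-u^2/(2\sigma_J^2)-o(L)}\le P(M_J>u)\le e^{-u^2/(2\sigma_J^2)+o(L)}+o(d^{-9}),\label{rough}\\
P(M_J>u+z/u)=\bigl(e^{-z/\sigma_J^2}+o(1)\bigr)P(M_J>u)+O(d^{-3}).\label{hazard}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $J$. The forms in $\calQ$ are functions of one finite-dimensional standard Gaussian vector $\mathbf x$. Write $Z=\mathbf x'Q\mathbf x-\tr Q$ with $Q$ real symmetric. Then $2\|Q\|_{HS}^2\le\sigma^2\asymp1$, and $\|Q\|\le C\sqrt{d/n}=o(L^{-1/2})$ by \eqref{norms}. Diagonalizing shows that
\begin{equation}\label{mgf}
\log Ee^{tZ}=\tfrac12t^2\Var Z+o(L),\qquad t=O(\sqrt L),
\end{equation}
and the same holds for sums of two such forms. The G\"artner--Ellis theorem, applied along subsequences to a form of maximal variance, gives the lower bound in \eqref{rough}.

{\em Step 1: a small net.} Fix a small $\delta>0$ and take $r$ from Lemma~\ref{L:sparse}. The constants $C,C_1,C_2$ and those in $O(\delta)$ below do not depend on $\delta$. For each set of at most $r$ indices in an interval inside $J$, choose a $\delta$-net of its unit sphere. Let $\calQ_0\subset\calQ$ be the resulting forms, with both signs. Then $\log|\calQ_0|=o(L)$.

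Let $\mathcal G$ be the event on which Lemma~\ref{L:sparse}(i)--(iii) and \eqref{trunc} hold, and
\begin{equation}\label{carre}
|\nabla Z_1\cdot\nabla Z_2-2\Cov(Z_1,Z_2)|\le\delta\qquad\text{for all }Z_1,Z_2\in\calQ_0.
\end{equation}
The expression in \eqref{carre} is the centred form with kernel $4Q_1Q_2$. Its Hilbert--Schmidt norm is $O(\sqrt{d/n})$ and its operator norm is $O(d/n)$. So $\mathcal G$ is overwhelming.

On $\mathcal G$, every $f$ in the definition of $\calQ$ has $|C_{f1_J}\epsilon|^2\le2n$ and $\|f\|_\infty^2\le Kd$. Hence the sesquilinear map $(f,g)\mapsto\nabla Z(f1_J,g1_J)$ has norm at most $C$ on the span of $\{e_k:k\in I\}$.

Suppose also that $M\ge u-1$. A maximizing form $Z^*$ comes from an eigenvector $v$ of some $W_I^J$ with eigenvalue $\pm M$. By (ii) and \eqref{trunc}, $|1_{\calP^c}v|\le C\delta$. By (iii), $|I\cap\calP|\le r$. So there is $Z_0\in\calQ_0$ with
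\begin{equation}\label{net}
|Z^*-Z_0|\le C\delta\sqrt L,\qquad|\nabla Z^*-\nabla Z_0|\le C\delta.
\end{equation}
A union bound over $\calQ_0$ with \eqref{mgf}, followed by $\delta\downarrow0$, proves the upper bound in \eqref{rough}.

{\em Step 2: large forms are nearly parallel.} Let $\mathcal B$ be the event that one of the following occurs:
\begin{itemize}
\item some $Z\in\calQ_0$ exceeds $u+\delta\sqrt L$;
\item some $Z_1,Z_2\in\calQ_0$ with $\Cov(Z_1,Z_2)<\sigma^2-C_2\delta$ both exceed $u-C_1\delta\sqrt L$.
\end{itemize}
Here $C_1=C+2$, with $C$ from \eqref{net}. In the second case $\Var(Z_1+Z_2)\le4\sigma^2-2C_2\delta$. If $C_2$ is large, \eqref{mgf} and the lower bound in \eqref{rough} give
\[
P(\mathcal B)\le d^{-c\delta}P(M>u).
\]

{\em Step 3: integration by parts.} Put $\beta=\delta\sqrt L$, $F=\beta^{-1}\log\sum_{Z\in\calQ_0}e^{\beta Z}$ and $\pi_Z=e^{\beta(Z-F)}$. The operator $\mathcal L=\Delta-\mathbf x\cdot\nabla$ satisfies $\mathcal LZ=-2Z$. Hence
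\[
\nabla F=\sum\pi_Z\nabla Z,\qquad-\mathcal LF=2\sum\pi_ZZ-\beta\Bigl(\sum\pi_Z|\nabla Z|^2-|\nabla F|^2\Bigr).
\]
Consider the event $\{M\ge u-1\}\cap\mathcal G\cap\mathcal B^c$. By \eqref{net}, the forms not exceeding $u-C_1\delta\sqrt L$ have total weight at most $|\calQ_0|e^{-\delta^2L}=o(1)$. Also $\nabla M=\nabla Z^*$ almost everywhere. By \eqref{carre}, \eqref{net} and the definition of $\mathcal B$, on this event
\begin{equation}\label{two}
\nabla M\cdot\nabla F=2\sigma^2+O(\delta),\qquad-\mathcal LF=2u(1+O(\delta)).
\end{equation}
For $|y-u|\le1$ put $\psi_y(m)=\min\{1,u(m-y)_+/\delta\}$ and $p(y)=E\psi_y(M)$. Gaussian integration by parts gives
\[
E[\psi_y'(M)\nabla M\cdot\nabla F]=-E[\psi_y(M)\mathcal LF].
\]
On $\mathcal G\cap\mathcal B$ both integrands are $O(\sqrt L/\delta)$. All forms in $\calQ$ and their gradients are bounded by a sum of $d^{o(1)}$ variables with bounded moments of every order. So $\mathcal G^c$ contributes $d^{-5+o(1)}$, by Cauchy--Schwarz. Since $E\psi_y'(M)=-p'(y)$ for almost all $y$, \eqref{two} yields
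\[
-p'(y)=\frac u{\sigma^2}(1+O(\delta))\,p(y)+o\bigl(P(M>u)\bigr)+O(d^{-4}).
\]
Integrate this over an interval of length $O(1/u)$, and use $p(y)\le P(M>y)\le p(y-\delta/u)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves \eqref{hazard}.
\end{proof}

\subsection{The limit laws}

\begin{proof}[Proof of Theorem~\ref{Th:mix}(a)]
Put $\Lambda(y)=\sum_JP(M_J>y)$. For $y\asymp\sqrt L$ the summands tend to zero uniformly. By independence,
\[
P(\max_JM_J\le y)=e^{-\Lambda(y)}+o(1).
\]
Since $\int_J\tau=d^{o(1)}$, Lemma~\ref{L:kappa} and \eqref{rough} give
\begin{equation}\label{int}
P(M_J>y)=d^{o(1)}\int_J\tau\exp\Bigl(-\frac{dy^2}{2\kappa\tau}\Bigr)+o(d^{-9}).
\end{equation}
Sum over $J$. By \eqref{slow}, the two uncovered end pieces change the resulting integral only by a factor $d^{o(1)}$. Put $u_0=\sqrt{2\kappa D/d}$. As $D/\tau\asymp L$, definition \eqref{D} shows that $\Lambda((1+\varepsilon)u_0)\to0$ and $\Lambda((1-\varepsilon)u_0)\to\infty$ for each $\varepsilon\in(0,1)$.

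Thus $u=\inf\{y:\Lambda(y)\le1\}$ satisfies $u\sim u_0$. For $z>0$, \eqref{hazard} gives
\[
\Lambda(u)\le1<\Lambda(u-z/u)\le e^{Cz}\Lambda(u)+o(1),
\]
so $\Lambda(u)\to1$. Define
\[
\nu_n=\Lambda(u)^{-1}\sum_JP(M_J>u)\,\delta_{\tau_*/\tau_J}.
\]
We have $\sqrt{n/d}\,a_n=\kappa\tau_*/(du_0)$. Lemmas~\ref{L:loc} and~\ref{L:kappa} and \eqref{hazard} therefore give
\[
P\bigl(T_n\le\sqrt{d/n}\,u+a_nz\bigr)=\exp\Bigl(-\int e^{-\theta z}\nu_n(d\theta)\Bigr)+o(1).
\]
The functions on the right belong to a compact family of continuous, strictly increasing distribution functions, all equal to $e^{-1}$ at zero. So the approximation is uniform in $z$, and $b_n=\sqrt{d/n}\,u+o(a_n)$.
\end{proof}

By \eqref{int}, the total weight in $\nu_n$ of any family of bands with union $U$ is at most
\begin{equation}\label{weight}
d^{o(1)}\int_U\tau e^{-D/\tau}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Th:Gumbel}]
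By \eqref{slow}, $\tau\ge(1-o(1))\tau_*$ on an arc of length $(1-\rho)/L=d^{-o(1)}$. With \eqref{D} and Lemma~\ref{L:D}, this gives $D\sim\tau_*L$, and the formulas for $a_n$ and $b_n$ follow. By \eqref{weight}, the bands with $\tau_J\le(1-\varepsilon)\tau_*$ have weight at most $d^{1-1/(1-\varepsilon)+o(1)}+o(1)$, which tends to zero. Hence $\nu_n\Rightarrow\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:mix}(b)]
Take $d\to\infty$ with $d\log d=o(n)$. Put $\theta_0=1/(1-\gamma_0)$ and fix $1<\theta_1<\theta_0<\theta_2$. For $\theta\in[\theta_1,\theta_2]$ consider the model in companion form with $\lfloor d^{1-\gamma_0}\rfloor$ eigenvalues at $1-2d^{-\gamma_0}/(\theta-1)$ and all others at zero. These models satisfy (P) with any $\gamma\in(\gamma_0,1)$, uniformly in $\theta$.

Let $\theta_n\to\theta$. Then $\tau\ge(1-o(1))d$ and $\tau_*\sim\theta d$. For small $\varepsilon>0$, both $\{\tau\ge(1+\varepsilon)d\}$ and $\{\tau\ge(1-\varepsilon)\tau_*\}$ have measure of order $d^{-\gamma_0}$. Thus
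\[
D\ge(1-o(1))\,dL\max\{1,\theta/\theta_0\}.
\]
By \eqref{weight}, the bands with $(1+\varepsilon)d\le\tau_J\le(1-\varepsilon)\tau_*$ have vanishing weight. Every limit point of $\nu_n$ is therefore of the form $p\delta_1+(1-p)\delta_\theta$. The same estimate gives $p=1$ if $\theta>\theta_0$, and $p=0$ if $\theta<\theta_0$.

Let $\wt T_n$ be an independent copy of $T_n$, and put $\Delta_n(\theta)=E\min\{1,|T_n-\wt T_n|/a_n\}$. For fixed $n$ this is continuous in $\theta$. With independent standard Gumbel variables $G_1,G_2$, the function $g(s)=E\min\{1,|G_1-G_2|/s\}$ is strictly decreasing. Part (a) gives $\Delta_n(\theta_2)\to g(1)$ and $\Delta_n(\theta_1)\to g(\theta_1)$. For large $n$ we can thus choose $\theta_n$ with
\[
\Delta_n(\theta_n)=\tfrac12\{g(1)+g(\theta_1)\}.
\]
Pass to a subsequence along which $\theta_n\to\theta$ and $\nu_n$ converges. If $p=1$, then $\Delta_n(\theta_n)\to g(1)$. If $p=0$, then $\Delta_n(\theta_n)\to g(\theta)\le g(\theta_1)$. Both are impossible, so $0<p<1$ and $\theta=\theta_0$.

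The resulting distribution function $H$ has support $\R$, so it is not of Fr\'echet or Weibull type. It is not of Gumbel type because $\log(-\log H)$ is not affine.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ch} S. Chatterjee, A generalization of the Lindeberg principle, {\em Ann. Probab.} 34 (2006).
\bibitem{Cl} D. N. Clark, One dimensional perturbations of restricted shifts, {\em J. Anal. Math.} 25 (1972).
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, {\em Schr\"odinger Operators}, Springer, 1987.
\bibitem{dPG} V. H. de la Pe\~na and E. Gin\'e, {\em Decoupling}, Springer, 1999.
\bibitem{DMR} B. Djehiche, O. Mazhar and C. R. Rojas, Finite impulse response models: a non-asymptotic analysis of the least squares estimator, {\em Bernoulli} 27 (2021).
\bibitem{EL} R. Eldan and J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in {\em Geometric Aspects of Functional Analysis}, Springer, 2014.
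\bibitem{GMR} S. R. Garcia, J. Mashreghi and W. T. Ross, {\em Introduction to Model Spaces and their Operators}, Cambridge University Press, 2016.
\bibitem{JP} Y. Jedra and A. Proutiere, Finite-time identification of stable linear systems: optimality of the least-squares estimator, {\em IEEE Conference on Decision and Control}, 2020.
\bibitem{Ji} M. Jirak, On the maximum of covariance estimators, {\em J. Multivariate Anal.} 102 (2011).
\bibitem{Jo} I. M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, {\em Ann. Statist.} 29 (2001).
\bibitem{Ko} Y. Koike, High-dimensional central limit theorems for homogeneous sums, arXiv:1902.03809.
\bibitem{KL} V. Koltchinskii and K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, {\em Bernoulli} 23 (2017).
\bibitem{LT} M. Ledoux and M. Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.
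\bibitem{Me} M. W. Meckes, On the spectral norm of a random Toeplitz matrix, {\em Electron. Commun. Probab.} 12 (2007).
\bibitem{NHG} B. Ninness, H. Hjalmarsson and F. Gustafsson, The fundamental role of general orthonormal bases in system identification, {\em IEEE Trans. Automat. Control} 44 (1999).
\bibitem{On} A. Onatski, Precise asymptotics for the norm of large random rectangular Toeplitz matrices, arXiv:2509.04349.
\bibitem{OK} A. Onatski and V. Kargin, The smallest singular value of large random rectangular Toeplitz and circulant matrices, arXiv:2412.17091.
\bibitem{Ru} M. Rudelson, Random vectors in the isotropic position, {\em J. Funct. Anal.} 164 (1999).
\bibitem{SV} A. Sen and B. Vir\'ag, The top eigenvalue of the random Toeplitz matrix and the sine kernel, {\em Ann. Probab.} 41 (2013).
\bibitem{SMTJR} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, Learning without mixing: towards a sharp analysis of linear system identification, {\em Conference on Learning Theory}, 2018.
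\bibitem{St} A. Steland, On extreme value asymptotics of projected sample covariances in high dimensions with applications in finance and convolutional networks, arXiv:2310.08150.
\bibitem{SvS} A. Steland and R. von Sachs, Large-sample approximations for variance-covariance matrices of high-dimensional time series, {\em Bernoulli} 23 (2017).
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, {\em Found. Comput. Math.} 12 (2012).
\bibitem{XW} H. Xiao and W. B. Wu, Portmanteau test and simultaneous inference for serial covariances, {\em Statist. Sinica} 24 (2014).
\bibitem{ZKW} P. S. Zhai, M. Kolar and W. B. Wu, Simultaneous inference for covariance and precision matrices of long-range dependent time series, arXiv:2604.16219.
\end{thebibliography}

\end{document}
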